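\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bi}{{\boldsymbol i}}
\newcommand{\bee}{{\boldsymbol e}}
\newcommand{\Wp}{\mathring W^1_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title{The optimal size of deep ReLU neural networks\\ in high-dimensional approximation}
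\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unit ball of the H\"older--Zygmund space of mixed smoothness $1<\alpha\le2$ on the $d$-dimensional cube, with zero boundary values, and its approximation by ReLU networks with accuracy $\eps$ in the norm of $\Wp$, $1\le p\le\infty$. Put $N=B^{-d}\eps^{-1/(\alpha-1)}$. For every depth $L$ between an absolute constant and $N^{1/2-\delta}$ we prove upper and lower bounds of order $N/(L\log N)$ for the size of the network. For unrestricted depth the order is $\sqrt N$. The constants do not depend on $d$. When $\alpha+1/p\ge3/2$, and so always for the energy norm, we also determine the optimal base $B$. It is given by a univariate extremal problem for a Schatten quasi-norm, and it is greater than one. For $\alpha=2$ and $p=1$ it equals $64/\pi^2$. These results sharpen a theorem of D\~ung and Nguyen in the accuracy, the dimension and the depth.
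\end{abstract}

\section{Introduction}

The number of weights that a deep ReLU network needs to approximate a function of isotropic smoothness is by now well understood \cite{Ya17,Ya18,Si,Na}. It grows like a power of the inverse accuracy, with an exponent proportional to the number $d$ of variables. Mixed smoothness removes $d$ from this exponent. If, in addition, the error is measured in a first order Sobolev norm, as is natural for elliptic boundary value problems, then suitable sparse grids have a cost in which $d$ enters only through a constant factor \cite{BG}. This factor is exponential in $d$. In high dimension its base therefore matters as much as the order in the accuracy.

Throughout, $1<\alpha\le2$, $1\le p\le\infty$ and
\[
q:=\frac1{\alpha-1}.
\]
Let $U_d$ be the unit ball of the H\"older--Zygmund space of mixed smoothness $\alpha$ on $\II^d=[0,1]^d$ with zero boundary values. D\~ung and Nguyen \cite[Theorem 4.1]{DN} proved that, for $\eps$ below a threshold exponentially small in $d$, one architecture of depth $L$ and size $W$ approximates all of $U_d$ with accuracy $\eps$ in $\Wp$, where
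\begin{equation}\label{eq:DN}
L\le C\log d\,\log\eps^{-1},\qquad W\le CB^{-d}\eps^{-q}\log\eps^{-1}.
\end{equation}
Their base $B$ depends on $d$ and on a parameter of the grid. Its supremum is
\[
B_F:=\Gamma_F^{-q},\qquad \Gamma_F:=\Big((p+1)^{1/p}\,2^{\alpha+1}\big(1-2^{-1/\alpha}\big)^\alpha\Big)^{-1}.
\]
It can be less than one, and then the bound grows exponentially in $d$. For $p=\infty$ they proved the lower bounds $W\ge c\,(24^d\eps)^{-q/2}$ and, at depth $C\log\eps^{-1}$, $W\ge c\,(24^d\eps)^{-q}\log^{-2}\eps^{-1}$ \cite[Theorem 4.7]{DN}. Thus the power of $\eps$, the logarithms and the base were all left open.

The closest later results are the following. For $\alpha=p=2$, Yang and Lu \cite{YL} obtained the error $(\text{width}\times\text{depth})^{-2}$, up to logarithmic factors with exponents proportional to $d$. Li and Zhang \cite{LZ} extended this to Korobov spaces of every integer order and to the norms of $W^1_p$, $p<\infty$. For our class with $\alpha=2$ their theorem gives the size $C(d,p)\,\eps^{-1/2}\log^{3(d+1)}\eps^{-1}$. For errors in $L_p$ see \cite{DNT,YF}. None of these papers determines the logarithmic factors or the dependence on $d$. For linear approximation in periodic Hilbert spaces, the dependence on $d$ of the embedding into the energy space is studied in \cite{KSU,NNS}.

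Our aim is to find the true size. Its dependence on $d$ is described by the univariate quantity
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\alpha,p):=\sup\Big\|\int_0^1g(x)\,b(x)^\top dx\Big\|_{S_{1/\alpha}},\qquad B_*:=\Gamma^{-q}.
\end{equation}
Here $S_{1/\alpha}$ is the Schatten quasi-norm. The supremum is over all $I\in\NN$, all $\RR^I$-valued $g$ in the univariate H\"older--Zygmund ball, and all $\RR^I$-valued $b$ in the unit ball of $L_{p'}$. Put
\[
B_0:=\Gamma_0^{-q},\qquad
\Gamma_0:=\begin{cases}\Gamma&\text{if }\alpha+1/p\ge3/2,\\ \Gamma_F&\text{otherwise.}\end{cases}
\]
With $N=B^{-d}\eps^{-q}$, and with constants independent of $d$, $\eps$ and $L$, our results are as follows.
\begin{itemize}
\item For every $B<B_0$, every $L$ above an absolute constant and every $\eps\le\rho^d$, one architecture of depth at most $L$ and size
\[
W\le C\Big(\sqrt N+\frac{N}{L\log(2+N/L^2)}\Big)
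\]
suffices for all of $U_d$ (Theorem \ref{thm:upper}).
\item At the depth in \eqref{eq:DN}, the size $CB^{-d}\eps^{-q}\log^{-2}\eps^{-1}$ suffices for every $B<B_0$ and all $\eps\le1/2$ (Corollary \ref{cor:all}).
\item For every $B>B_*$, every $L$ and every $\eps\le\rho^d$, the size
\[
W\ge c\Big(\sqrt N+\frac N{L\log N}\Big)
\]
is necessary, even if the architecture may depend on the function (Theorem \ref{thm:lower}).
\end{itemize}
So the order in $\eps$ is found for all $\alpha$ and $p$, outside a narrow window of depths just below $\sqrt N$. The optimal base is $B_*$ whenever $\alpha+1/p\ge3/2$. This covers all $\alpha$ when $p\le2$, and all $p$ when $\alpha\ge3/2$. In the remaining cases we only confine the base to $[B_F,B_*]$. We always have $1<B_0\le B_*\le12^q$. The table gives some values that follow from Proposition \ref{prop:Gamma}.
\begin{center}
\begin{tabular}{c|c|c}
$(\alpha,p)$ & best base $B_F$ in \eqref{eq:DN} & optimal base $B_*$\\ \hline
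$(2,1)$ & $1.37\ldots$ & $64/\pi^2=6.48\ldots$\\
$(2,2)$ & $1.18\ldots$ & between $6.23$ and $6.30$\\
$(2,\infty)$ & $0.68\ldots$ & between $16/\pi$ and $6$\\
$(3/2,2)$ & $4.86\ldots$ & at least $24$
\end{tabular}
\end{center}

The proofs in \cite{DN,YL,LZ} treat each Faber coefficient separately. This loses a constant factor in every variable. We keep the Faber basis on the fine levels only. On the coarse levels we use a basis obtained from the first order conditions for \eqref{eq:Gamma}, and we show that these conditions survive tensorization. The lower bound uses random tensors built from near-extremal functions of the same problem.

Several ideas are borrowed. The variational step is in the spirit of Lewis's change of density \cite{Le}. Aubrun and M\"uller-Hermes \cite{AM} showed that norms of tensor powers on injective tensor products are governed by factorizations through Hilbert space, and our argument follows the same principle for approximation. Bit extraction comes from \cite{BMM,BHLM,Ya18}, the approximation of squares from \cite{Ya17}, and multiplication by polarization from \cite{LTR}. Lower bounds in $L_p$ through the pseudo-dimension go back to \cite{MR}.

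Section \ref{sec:nets} contains the facts on networks that we need. Section \ref{sec:faber} introduces the function classes, estimates $\Gamma$ and states a coding theorem on sparse grids. The main results are proved in Section \ref{sec:main}, and Section \ref{sec:end} lists what remains open. The Appendix proves the statements of Section \ref{sec:faber}.

\medskip\noindent{\bf Notation.}
We write $[d]=\{1,\dots,d\}$, $\log=\log_2$ and $1/p+1/p'=1$. The Euclidean norm is $|\cdot|$, the $\ell_p$-norm is $|\cdot|_p$, and the $L_p$-norm is $\|\cdot\|_p$. For vector-valued sequences and functions, these norms are applied to the Euclidean norms of the values. The constants in $O(\cdot)$ are absolute. The constants $C,c,\rho>0$ may change from line to line and depend only on $\alpha,p,B$, unless stated otherwise.

The $\ell_t$-quasi-norm of the singular values of $A$ is $\|A\|_{S_t}$. We use the following standard facts \cite{Mc,Sim}. The quasi-norms satisfy H\"older's inequality, and $\|\cdot\|_{S_t}^t$ is subadditive for $t\le1$. For $t\le2$ and an orthonormal basis $(h_i)$ we have $\|A\|_{S_t}^t\le\sum|Ah_i|^t$. The eigenvalues satisfy Weyl's inequality $\sum|\lambda_i(A)|^t\le\|A\|_{S_t}^t$.

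\section{Deep ReLU neural networks}\label{sec:nets}

We use the conventions of \cite{DN}. A network of \emph{depth} $L\ge2$ is a map
\[
\Phi=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1,
\]
where the $A_l$ are affine and $\sigma(t)=\max\{t,0\}$ acts on each coordinate. Its \emph{size} is the number of nonzero matrix entries and biases. An \emph{architecture} prescribes the dimensions of the layers and the positions at which nonzero weights are allowed. Its size is the number of these positions.

A continuous piecewise linear function of one variable with $k$ knots is a network of depth $2$ and size $O(k+1)$. A value $t=\sigma(t)-\sigma(-t)$ can be carried through a layer with $O(1)$ weights. Hence, when any number of networks are composed, the depths add, and the sizes add up to an absolute factor. A sum of networks of depth at most $L$ costs a further $O(L)$ weights if their outputs are collected in one channel \cite{DDF}.

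The next lemma is a form of bit extraction that returns a whole record at once.

\begin{lemma}\label{lem:memory}
Let $S,n,\ell,\beta\in\NN$. There is an architecture of depth $O(\ell)$ and size
\[
O\Big(\frac{Sn}{\ell\beta}+(\ell+n)2^\beta+n^2\Big)
\]
that realizes every map from $\{0,\dots,S-1\}$ to $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Call the values of the map records, and put $b=\ell\beta$. Suppose first that $n\le b$, and let $a=\lfloor b/n\rfloor$. Write the $j$th group of $a$ consecutive records as one binary fraction $w_j\in D:=2^{-b}\ZZ\cap[0,1)$. For integers $0\le l<S$, the word $w=w_{\lfloor l/a\rfloor}$ and the offset $o=n(l-a\lfloor l/a\rfloor)<b$ agree with piecewise linear functions of $l$ that have at most $2\lceil S/a\rceil=O(Sn/b+1)$ fixed knots.

On $D$ the fractional part $\{2^iw\}$ agrees with a continuous piecewise linear function with at most $2^{i+1}$ knots. With $o'=\min\{o,\beta\}$ we have
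\[
\{2^{o'}w\}=\sum_{i=0}^\beta\sigma\big(\{2^iw\}-|o'-i|\big).
\]
So the step $(w,o)\mapsto(\{2^{o'}w\},o-o')$ takes $O(1)$ layers and $O(2^\beta)$ weights. After $\ell$ steps the required record is at the front of $w$. The $i$th digit of $w$ is $2\{2^{i-1}w\}-\{2^iw\}$. Hence $\lceil n/\beta\rceil\le\ell$ further steps of the same cost read the record, $\beta$ digits at a time. Carrying the digits to the output takes $O(n^2)$ weights.

If $n>b$, cut the records into $\lceil n/b\rceil$ pieces of length $b$ and use one network for each piece. The total size is $O\big((n/b)(S+b2^\beta+b^2)\big)$, which is within the stated bound.
\end{proof}

\section{Faber series and high-dimensional sparse-grid coding}\label{sec:faber}

\subsection{Function spaces}

Let $\Delta^2_{h_j}$ be the second difference with step $h_j$ in the variable $x_j$. We denote by $U_d(\RR^I)$ the set of continuous $f:\II^d\to\RR^I$ that vanish on the boundary and satisfy
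\[
\Big|\Big(\prod_{j\in u}\Delta_{h_j}^2\Big)f(\bx)\Big|\le\prod_{j\in u}h_j^\alpha
\]
for all $u\subset[d]$, including $u=\varnothing$, and all $\bx$ and $h_j>0$ for which the left side is defined. Thus $U_d=U_d(\RR)$ is the class $\mathring U^\alpha_\infty$ of \cite{DN}. We put $U_0=[-1,1]$. In \eqref{eq:Gamma} the conditions are $g\in U_1(\RR^I)$ and $\|b\|_{p'}\le1$. The space $\Wp$ consists of the functions in $W_p^1(\II^d)$ with zero trace, normed by
\[
\|f\|_{\Wp}=\big|(\|\partial_jf\|_p)_{j\in[d]}\big|_p.
\]

\begin{proposition}\label{prop:Gamma}
Let $w(x)=\sqrt{x(1-x)}$.
\begin{enumerate}
\item[\rm(i)] We have $1/12\le\Gamma\le\Gamma_F$. If $\alpha\le3/2$, then $\Gamma_F<1$.
\item[\rm(ii)] If $\alpha\ge3/2$, then $\Gamma\le2^{-\alpha}(1-2^{-q/2})^{-1/q}\|w\|_p<1/2$.
\item[\rm(iii)] If $\alpha=2$, then $\|w\|_{2p/(p+1)}^2\le\Gamma\le\|w\|_1\|w\|_p$. In particular, $\Gamma(2,1)=\pi^2/64$.
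\end{enumerate}
Consequently $B_0>1$ for all $\alpha$ and $p$.
\end{proposition}

The proof is in Subsection \ref{app:Gamma}.

\subsection{High-dimensional sparse-grid coding}

For $k\ge0$ and $s\in Z(k)=\{0,\dots,2^k-1\}$ let
\[
\varphi_{k,s}(x)=\sigma\big(1-|2^{k+1}x-2s-1|\big),\qquad
\lambda_{k,s}(f)=-\tfrac12\Delta^2_{2^{-k-1}}f(2^{-k}s).
\]
For multi-indices, $Z(\bk)$, $\varphi_{\bk,\bs}$ and $\lambda_{\bk,\bs}$ are the corresponding products. We call the supports of the $\varphi_{\bk,\bs}$ \emph{cells}. Every $f\in U_d(\RR^I)$ has the uniformly convergent Faber expansion
\begin{equation}\label{eq:Faber}
f=\sum_{\bk\in\NN_0^d}\sum_{\bs\in Z(\bk)}\lambda_{\bk,\bs}(f)\varphi_{\bk,\bs},
\qquad|\lambda_{\bk,\bs}(f)|\le2^{-(\alpha+1)d-\alpha|\bk|_1};
\end{equation}
see \cite[Section 3.2]{DN}.

Given $m\ge2$, let $V$ be the span of the $\varphi_{k,s}$ with $k<m$. It consists of the piecewise linear functions on the grid $2^{-m}\ZZ$ that vanish at $0$ and $1$, and it has dimension $M=2^m-1$. An \emph{elementary product} in $r$ variables is a function $v_1(x_1)\cdots v_r(x_r)$ with all $v_j\in V$. For $r=0$ it is a constant. A \emph{block} is a multi-index $\bk\in\{m,m+1,\dots\}^u$, where $u=u(\bk)$ is a possibly empty subset of $[d]$.

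We approximate by sums
\begin{equation}\label{eq:F}
F(\bx)=\sum_{\bk\in\cK}\ \sum_{\bs\in Z(\bk)}\varphi_{\bk,\bs}(\bx_u)\sum_{i=1}^{n_\bk}a_{\bk,i}\,v_{\bk,\bs,i}(\bx_{[d]\setminus u}),
\qquad v_{\bk,\bs,i}\in\cD_{d-|u|}.
\end{equation}
Here $\cK$ is a finite set of blocks, and the \emph{dictionary} $\cD_r$ is a finite set of elementary products in $r$ variables. The block $\bk$ contributes $T_\bk:=2^{|\bk|_1}n_\bk$ terms.

\begin{theorem}\label{thm:code}
Let $0<B<B_0$. There are $m$, $C$ and dictionaries $\cD_r$, $r\ge0$, each with at most $C^{r+1}$ elements bounded by $C^{r+1}$, that have the following property. For $d\ge2$, $\eps>0$ and $N=B^{-d}\eps^{-q}$ one can choose $\cK$, $n_\bk\in\NN$ and $a_{\bk,i}\in(0,1]$ such that
\begin{equation}\label{eq:count}
2^{|\bk|_1}\le CN,\qquad n_\bk\le C^d\log(2+N),\qquad
\sum_{\bk\in\cK}2^{|u|}\sqrt{T_\bk}\le Cd^{-2}\sqrt N,
\end{equation}
and such that every $f\in U_d$ satisfies $\|f-F\|_{\Wp}\le\eps/2$ for some $F$ of the form \eqref{eq:F}.
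\end{theorem}

The proof is in Subsection \ref{app:code}.

\begin{remark}
Only the choice of the dictionary elements depends on $f$, so each term is described by $Cd$ bits. We bound the sum of the square roots in \eqref{eq:count} because a very deep network stores $T$ bits in about $\sqrt T$ weights, and each block will be stored separately.
\end{remark}

\section{Approximation by deep ReLU neural networks}\label{sec:main}

\subsection{Upper evaluation}

To turn \eqref{eq:F} into a network we must multiply $d$ numbers at a depth independent of $d$. Put $\Lambda(t)=\operatorname{dist}(t,2\ZZ)$. Let $\|\cdot\|_\Lip$ be the sum of the uniform norm and the Lipschitz constant with respect to $|\cdot|_\infty$.

\begin{lemma}\label{lem:prod}
Let $0<\eta<1$, $Y\ge2$ and $d\ge2$. Below, $C_\eta$ depends only on $\eta$.
\begin{enumerate}
\item[\rm(i)] On $[-Y,Y]$ the function $\Lambda$ is a network of depth at most $C_\eta$ and size at most $C_\eta Y^\eta$.
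\item[\rm(ii)] There is a network $\Pi$ of depth at most $C_\eta$ and size at most $C_\eta^dY^\eta$ such that, on $[-1,1]^d$,
\begin{equation}\label{eq:Pi}
\|\Pi-y_1\cdots y_d\|_\Lip\le1/Y,\qquad \Pi(\by)=0\ \text{ whenever some }y_j=0.
\end{equation}
\item[\rm(iii)] One can also achieve \eqref{eq:Pi} with depth $O(\log d\,\log(dY))$ and size $O(d\log(dY))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For integers $K$ we have $\Lambda(K\Lambda(t))=\Lambda(Kt)$. So $\Lambda(K^Rt)$, $|t|\le1$, is an $R$-fold composition of a function with $O(K)$ knots. Take $R=\lceil1/\eta\rceil$ and $K=\lceil Y^{1/R}\rceil$.

(ii) On $[-1,1]$ we have $t^2=|t|-\sum_{k\ge1}4^{-k}\Lambda(2^kt)$. Stopping at $k=n$ gives an even function $Q_n$ with $0\le Q_n\le1$ and $\|Q_n-t^2\|_\Lip\le2^{1-n}$. Therefore
\begin{equation}\label{eq:two}
Q_n\Big(\frac{x+y}2\Big)-Q_n\Big(\frac{x-y}2\Big)
\end{equation}
is within $O(2^{-n})$ of $xy$ in this norm. Let $R,K\ge2$ be integers. Take $n=\lceil(R+2)\log K\rceil$, and compute each term of $Q_n$ by (i) with $C_R\sqrt K$ weights. After rescaling and at most $R$ compositions, a product of at most $R+1$ factors from $[-2,2]$ is approximated within $C_RK^{-R-2}$ in $\|\cdot\|_\Lip$, with depth $C_R$ and size $C_RK$.

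Let $\chi_l$, $|l|\le K$, be the nodal hat functions of the grid $l/K$. By Taylor's formula,
\[
\sum_{|l|\le K}\ \sum_{i\le\min\{R,d\}}\binom di(l/K)^{d-i}\,\chi_l(t)\,(t-l/K)^i
\]
is within $O(d^{R+1}K^{-R})$ of $t^d$ in $\|\cdot\|_\Lip$ on $[-1,1]$. Replace each product $\chi_l(t)(t-l/K)^i$ by its approximation. There are $O(RK)$ of them, and the factors are $K$-Lipschitz. We obtain a network $\phi$ of depth $C_R$ and size $C_RK^2$ with $\|\phi-t^d\|_\Lip\le C_Rd^{R+1}K^{-R}$. Put
\[
\Pi(\by)=\frac{d^d}{2^dd!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\ \phi\Big(\frac{\epsilon_1y_1+\dots+\epsilon_dy_d}{d}\Big).
\]
With $t^d$ in place of $\phi$ this expression equals $y_1\cdots y_d$. So the error is at most $C_R^dK^{-R}$, and the size is at most $C_R^dK^2$. If $y_j=0$, the terms cancel in pairs. Now take $R=\lceil2/\eta\rceil$ and $K=\lceil(C_R^dY)^{1/R}\rceil$.

(iii) This is the construction of \cite[Proposition 2.6]{OSZ}; see also \cite[Lemma 4.1]{DN}. If the terms of $Q_n$ are computed successively, \eqref{eq:two} has depth and size $O(n)$. It maps $[-1,1]^2$ to $[-1,1]$ and vanishes when $xy=0$. Arrange copies of it in a binary tree. The uniform error at height $h$ is $O(2^{h-n})$, and the Lipschitz constants $l_h$ of the errors satisfy $l_{h+1}=O(l_h+4^h2^{-n})$. Hence $n=O(\log(dY))$ suffices.
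\end{proof}

Our main upper bound is the following.

\begin{theorem}\label{thm:upper}
There is an absolute constant $L_0$ with the following property. Let $1<\alpha\le2$, $1\le p\le\infty$ and $0<B<B_0$. There are $C,\rho>0$, depending only on $\alpha,p,B$, such that for all $d\ge2$, $0<\eps\le\rho^d$ and $L\ge L_0$ there is an architecture of depth at most $L$ and size at most
\begin{equation}\label{eq:upper}
C\Big(\sqrt N+\frac N{L\log(2+N/L^2)}\Big),\qquad N=B^{-d}\eps^{-q},
\end{equation}
in which every $f\in U_d$ has a network $\Phi_f$ that vanishes on $\partial\II^d$ and satisfies $\|f-\Phi_f\|_{\Wp}\le\eps$.
\end{theorem}

\begin{proof}
Take $F$ from Theorem \ref{thm:code}, and put $K=N^{1/100}$. We have $N\ge(\rho^{-q}/B)^d$. So for small $\rho$ we have $\eps\ge N^{-2}$, and each of the finitely many bounds of the form $C^d\log N$ below is at most $\sqrt K$.

\emph{Splitting by parity.}
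For $\bk\in\cK$ and $\bee\in\{0,1\}^u$ we build one subnetwork. It handles the cells with $\bs\equiv\bee\pmod2$, whose union we call $\Omega_{\bk,\bee}$. By \eqref{eq:count}, the number of pairs $(\bk,\bee)$ is at most
\[
2^d\sum_{\bk}\big(CN2^{-|\bk|_1}\big)^{1/200}\le C^d\sqrt K\le K.
\]
Fix such a pair, and put $t_j=2^{k_j}x_j-e_j$ for $j\in u$. Then
\[
\vartheta_j(x_j):=\sigma\big(1-2\Lambda(t_j-\tfrac12)\big)=\sum_{s\equiv e_j\ (\mathrm{mod}\ 2)}\varphi_{k_j,s}(x_j).
\]
On the closed cell $\bs$ of $\Omega_{\bk,\bee}$ we have $(t_j-\Lambda(t_j))/2=\lfloor s_j/2\rfloor$. A linear combination of these integers numbers the cells from $0$ to $S-1$, where $S=2^{|\bk|_1-|u|}$. We use Lemma \ref{lem:prod} with $Y=N^5$ and $\eta=10^{-3}$. It shows that this address and the $\vartheta_j$ are computed with depth $O(1)$ and size at most $K$.

\emph{Reading and decoding.}
Label the elements of $\cD_{d-|u|}$ by distinct binary words of a common length at most $Cd$. The record of the cell $\bs$ is the list of the labels of $v_{\bk,\bs,i}$, $i\in[n_\bk]$. It has $n\le Cdn_\bk\le K$ bits. A network from Lemma \ref{lem:memory} maps the address to the record. Its parameters are chosen below. No other part of the construction depends on $f$.

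There are at most $K$ pairs $(i,v)\in[n_\bk]\times\cD_{d-|u|}$. For each of them write
\[
P_{i,v}(\bx):=a_{\bk,i}\,v(\bx_{[d]\setminus u})\prod_{j\in u}\vartheta_j(x_j)=a\,y_1(x_1)\cdots y_d(x_d),
\]
where $|a|\le K$ and $|y_j|\le1$. Each $y_j$ is $\vartheta_j$ or belongs to $V$, so it is $CN$-Lipschitz. With $\Pi$ from Lemma \ref{lem:prod}(ii), the network $\widetilde P_{i,v}=a\,\Pi(y_1,\dots,y_d)$ has depth $O(1)$ and size $O(K)$. It is bounded by $2K$. It vanishes outside $\Omega_{\bk,\bee}$ and on $\partial\II^d$. The partial derivatives of $\widetilde P_{i,v}-P_{i,v}$ are bounded by $CKN^{-4}$.

Let $\delta_{i,v}(\bx)\ge0$ be the $\ell_1$-distance between the label of $v$ and the $i$th word that has been read. The output of the subnetwork is the sum over $(i,v)$ of
\[
\sigma\big(\widetilde P_{i,v}-2K\delta_{i,v}\big)-\sigma\big(-\widetilde P_{i,v}-2K\delta_{i,v}\big).
\]
On the cell $\bs$ of $\Omega_{\bk,\bee}$ this expression equals $\widetilde P_{i,v}$ if $v=v_{\bk,\bs,i}$, and it is zero otherwise. Outside $\Omega_{\bk,\bee}$ it is zero whatever has been read.

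Let $\Phi_f$ be the sum of all the subnetworks. It vanishes on $\partial\II^d$. Both $F$ and $\Phi_f$ are Lipschitz, so their derivatives can be compared cell by cell. This gives
\[
\|F-\Phi_f\|_{\Wp}\le CdK^3N^{-4}\le N^{-2}/2\le\eps/2.
\]

\emph{Depth and size.}
Put $w_\bk=\sqrt{T_\bk/N}$, so that $\sum_\bk2^{|u|}w_\bk\le Cd^{-2}$. Let
\[
\ell=\min\{\lfloor L/L_0\rfloor,\lfloor\sqrt N\rfloor\},\qquad
\beta=\Big\lceil\tfrac1{100}\log(2+N/\ell^2)\Big\rceil,\qquad
\ell_\bk=\big\lceil\ell\min\{1,w_\bk\}\big\rceil .
\]
For the block $\bk$ we apply Lemma \ref{lem:memory} with $\ell_\bk$ and $\beta$. The total depth is $O(\ell)$, and this fixes the absolute constant $L_0$.

We have $Sn\le Cd\,w_\bk^2N$, $\ cw_\bk\ell\le\ell_\bk\le w_\bk\ell+1$ and $2^\beta\le CK$. Carrying $\bx$ past the reading stage takes $O(d\ell_\bk)$ weights. Hence one subnetwork has size at most
\[
Cd\,w_\bk\Big(\frac N{\ell\beta}+\ell2^\beta\Big)+CK^2 .
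\]
The whole network therefore has size at most $C\big(N/(\ell\beta)+\ell2^\beta+K^3\big)$. Since $N/\ell^2\ge1$, we have $\beta2^\beta\le CN/\ell^2$, so the second term is dominated by the first. Finally, $K^3\le\sqrt N$, and $N/(\ell\beta)$ is bounded by \eqref{eq:upper} for either value of $\ell$.
\end{proof}

At the depth used in \cite{DN} the restriction on $\eps$ can be dropped.

\begin{corollary}\label{cor:all}
Let $0<B<B_0$. For all $d\ge2$ and $0<\eps\le1/2$, one architecture approximates all of $U_d$ with accuracy $\eps$ in $\Wp$ and has
\[
L\le C\log d\,\log\eps^{-1},\qquad W\le CB^{-d}\eps^{-q}\log^{-2}\eps^{-1}.
\]
\end{corollary}

\begin{proof}
Since $B_0>1$, we may assume $B>1$. If $\eps\le\rho^d$, then $\eps^{-1/2}\le N\le\eps^{-q}$, and we apply Theorem \ref{thm:upper} with $L=L_0\lceil\log\eps^{-1}\rceil$.

Let $\eps>\rho^d$, so that $\log\eps^{-1}\le Cd$ and $N\le C^d$. If $\cK$ is empty, the zero network suffices. Otherwise $CN\ge1$ by \eqref{eq:count}, and so $d\le C\log\eps^{-1}$. The sum \eqref{eq:F} has at most $Cd^{-4}N$ terms. Each is a coefficient of modulus at most $C^d$ times a product of $d$ univariate piecewise linear functions. These functions are bounded by $1$, have at most $C$ fixed knots, and are $C^d$-Lipschitz. Apply Lemma \ref{lem:prod}(iii) to each term, with $Y=C^d$ so large that the total error is at most $\eps/2$. The depth is at most $Cd\log d$. The size is at most $Cd^{-2}N\le CN\log^{-2}\eps^{-1}$.
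\end{proof}

\begin{remark}
The elliptic model problem in \cite[Remark 4.5]{DN} is treated there with $\alpha=3/2$ and $p=2$. In that case \eqref{eq:DN} gives the size $CB^{-d}\eps^{-2}\log\eps^{-1}$ with $B<4.87$. For every $B<24$, Theorem \ref{thm:upper} gives $CB^{-d}\eps^{-2}/\log\eps^{-1}$ at depth $L_0$, and $CB^{-d/2}\eps^{-1}$ at unrestricted depth.
\end{remark}

\subsection{Lower evaluation}

The lower bound holds for all $\alpha$ and $p$. It uses only one partial derivative, and it allows a different architecture for each function.

\begin{theorem}\label{thm:lower}
Let $1<\alpha\le2$, $1\le p\le\infty$ and $B>B_*$. There are $c,\rho>0$, depending only on $\alpha,p,B$, with the following property. Let $d\ge2$, $0<\eps\le\rho^d$ and $L\ge2$. Suppose that every $f\in U_d$ has a network $\Phi_f$ of depth at most $L$ and size at most $W$ with $\|\partial_1(f-\Phi_f)\|_p\le\eps$. Then
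\[
W\ge c\Big(\sqrt N+\frac N{L\log N}\Big),\qquad N=B^{-d}\eps^{-q}.
\]
\end{theorem}

The \emph{pseudo-dimension} of a class of real functions $\phi$ is the VC-dimension of the sets $\{(\bx,t):\phi(\bx)>t\}$. We need two known results.

\begin{lemma}\label{lem:vc}
\begin{enumerate}
\item[\rm(i)] {\rm(\cite[Theorem 8.7]{AB}, \cite{BHLM})} Let $\Phi$ range over an architecture of depth $L$ with at most $W\ge2$ weights and hidden nodes. The sets $\{\Phi>0\}$ have VC-dimension $O(\min\{W^2,WL\log W\})$.
\item[\rm(ii)] {\rm(\cite[Corollary 3]{Ha})} Let a class of functions with values in an interval of length one have pseudo-dimension $P$, and let $0<\delta\le1$. A subset that is $\delta$-separated in $L_1$ of a probability measure has at most $\mathrm e(P+1)(2\mathrm e/\delta)^P$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{A biorthogonal system.}
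Choose $g$ and $b$ in \eqref{eq:Gamma} whose value $\gamma$ satisfies $\gamma^qB>1$. By truncation we may take $b$ bounded. Apply orthogonal maps to $g$ and $b$ as in the singular value decomposition, and delete components. We may then assume that
\[
\int_0^1g_ib_j=\tau_i\delta_{ij},\qquad\tau_i>0,\qquad\sum_{i=1}^I\tau_i^{1/\alpha}=\gamma^{1/\alpha}.
\]
Let $r=d-1$ and $\bx'=(x_2,\dots,x_d)$. For $\bi\in[I]^r$ let $g_\bi(\bx')$, $b_\bi(\bx')$ and $\tau_\bi$ be the tensor products. Two multi-indices have the same \emph{type} if they differ by a permutation. There are at most $d^I$ types. So some type $T$, with $n$ elements and common value $\tau_\bi=\tau\ge C^{-d}$, satisfies
\begin{equation}\label{eq:type}
n^\alpha\tau\ge d^{-\alpha I}\gamma^r.
\end{equation}

\emph{Random signs.}
For $y\in\{\pm1\}^T$ put $g_y=\sum_{\bi\in T}y_\bi g_\bi$ and $b_y=\sum_{\bi\in T}y_\bi b_\bi$. Define
\[
\|y\|_*=\max_{|a^1|,\dots,|a^r|\le1}\Big|\sum_{\bi\in T}y_\bi\,a^1_{i_1}\cdots a^r_{i_r}\Big|.
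\]
The unit ball of $\RR^I$ has a $1/(2r)$-net with at most $(4r+1)^I$ points. Restricting the $a^j$ to it reduces the maximum by a factor of at most two. For uniformly random $y$, Hoeffding's inequality now gives
\[
\mathbb P(\|y\|_*>A)\le2(4r+1)^{Ir}\mathrm e^{-A^2/8}\le1/20,\qquad A:=Cd.
\]
Call $y$ good if $\|y\|_*\le A$. The values of $g$ and its normalized second differences lie in the unit ball of $\RR^I$. Hence for good $y$,
\begin{equation}\label{eq:good}
A^{-1}g_y\in U_r,\qquad|b_y(\bx')|\le A\prod_{j=2}^d|b(x_j)|.
\end{equation}

Fix a smooth $\chi\not\equiv0$ supported in $(1/2,1)$, with $0\le\chi\le1/4$ and $|\chi''|\le1$. Put $c_\chi=\int\chi$ and
\[
J=\Big\lfloor\Big(\frac{c_\chi n\tau}{4A^2\eps}\Big)^q\Big\rfloor .
\]
For small $\rho$ we have $J\ge1$. Since $1+q=\alpha q$, \eqref{eq:type} gives
\begin{equation}\label{eq:nJ}
nJ\ge cd^{-C}\gamma^{qd}\eps^{-q}\ge c\,dN.
\end{equation}
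The sequences $\by=(y^0,\dots,y^{J-1})$ of good vectors have density at least $(19/20)^J\ge\mathrm e^{-nJ/16}$ in $\{\pm1\}^{nJ}$. A Hamming ball of radius $nJ/4$ has density at most $\mathrm e^{-nJ/8}$. So there is a set $\mathcal Y$ of at least $\mathrm e^{nJ/16}$ such sequences with mutual Hamming distances greater than $nJ/4$. For $\by\in\mathcal Y$ define
\[
f_\by(\bx)=A^{-1}J^{-\alpha}\sum_{j=0}^{J-1}\chi(Jx_1-j)\,g_{y^j}(\bx').
\]
If $|a_j|\le1$, the second difference with step $h$ of $\sum_ja_j\chi(Jx_1-j)$ is at most $\min\{1,(Jh)^2\}\le(Jh)^\alpha$ in modulus. Together with \eqref{eq:good}, this shows that $f_\by\in U_d$.

\emph{Separation.}
Let $\Omega$ be the union of the slabs $\Omega_j=[j/J,(j+\frac12)/J]\times\II^r$. On $\Omega$ put
\[
D\phi(\bx)=2J^\alpha\Big(\phi\big(x_1+\tfrac1{2J},\bx'\big)-\phi(\bx)\Big).
\]
On $\Omega_j$ we have $Df_\by=2A^{-1}\chi(Jx_1-j+\frac12)g_{y^j}(\bx')\in[-\frac12,\frac12]$. Let $\phi_\by$ be $D\Phi_{f_\by}$ clipped to this interval. Writing the difference as an integral of $\partial_1$ gives
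\[
\|\phi_\by-Df_\by\|_{L_p(\Omega)}\le J^{\alpha-1}\eps\le\frac{c_\chi n\tau}{4A^2}.
\]
For distinct $\by,\tilde\by\in\mathcal Y$ let $H=b_{y^j}-b_{\tilde y^j}$ on $\Omega_j$. By \eqref{eq:good}, $\|H\|_{p'}\le2A$ and $\|H\|_\infty\le C^d$. Biorthogonality gives
\[
\int_\Omega(Df_\by-Df_{\tilde\by})H=\frac{2c_\chi\tau}{AJ}\,|\by-\tilde\by|^2\ge\frac{2c_\chi n\tau}A.
\]
It follows that $\int_\Omega(\phi_\by-\phi_{\tilde\by})H\ge c_\chi n\tau/A$. Hence the $\phi_\by$ are $C^{-d}$-separated in $L_1(\Omega)$.

\emph{Counting.}
Let $W_1=W+2$ and $P=\min\{W_1^2,W_1L\log W_1\}$. In each network, repeatedly delete the hidden nodes that have no nonzero outgoing weight. At most $W$ hidden nodes remain. If a layer becomes empty, then $\phi_\by=0$, and this can happen for at most one $\by$. The remaining architectures are determined by the sizes of the layers and the positions of at most $W$ weights. Their number is therefore at most $(W_1+d)^{O(W_1)}\le\mathrm e^{CdP}$.

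Fix one of them. The map $(\bx,t)\mapsto D\Phi(\bx)-t$ is computed by two copies of $\Phi$, one with changed biases in the first layer, and a channel for $t$. This is a fixed architecture of depth at most $L$ and size $O(W_1)$. Clipping does not increase the pseudo-dimension. By Lemma \ref{lem:vc}, each architecture accounts for at most $\mathrm e^{CdP}$ of the $\phi_\by$. Thus $nJ\le CdP$, and \eqref{eq:nJ} yields $P\ge cN$.

This gives $W_1\ge c\sqrt N$. It also gives $W_1\ge cN/(L\log N)$, since either $W_1\ge N$ or $\log W_1\le\log N$. For small $\rho$ the number $N$ is so large that $W\ge W_1/2$.
\end{proof}

Let $W(\eps,d,L)$ be the least $W$ such that every $f\in U_d$ is within $\eps$ in $\Wp$ of a network of depth at most $L$ and size at most $W$. Theorems \ref{thm:upper} and \ref{thm:lower} give the following; for the last assertion let $B$ tend to $B_*$ from either side.

\begin{corollary}
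Fix $d\ge2$ and $0<\delta<q/2$. As $\eps\to0$, uniformly in $L$,
\[
W(\eps,d,L)\asymp
\begin{cases}
\dfrac{\eps^{-q}}{L\log\eps^{-1}}&\text{if }L_0\le L\le\eps^{-q/2+\delta},\\[2ex]
\eps^{-q/2}&\text{if }L\ge\eps^{-q/2}.
\end{cases}
\]
If $\alpha+1/p\ge3/2$, then as $d\to\infty$ both the upper and the lower asymptotic constants are $(B_*+o(1))^{-d}$ in the first case and $(B_*+o(1))^{-d/2}$ in the second.
\end{corollary}

\section{Concluding remarks}\label{sec:end}

The size needed to approximate $U_d$ in $\Wp$ contains no logarithm with an exponent depending on $d$. Its constant decays exponentially in $d$ for all $\alpha$ and $p$, already at an absolute depth. For $\alpha+1/p\ge3/2$ the exact rate of this decay is given by \eqref{eq:Gamma}.

Two questions remain open here. For $\alpha+1/p<3/2$ we do not know the optimal base within $[B_F,B_*]$. The condition on $\alpha$ and $p$ is used only in \eqref{eq:greedy}. For depths $L=N^{1/2-o(1)}$ below $\sqrt N$, our bounds differ by a factor of at most $\log N$. This is the gap between the upper and lower VC-dimension bounds of \cite{BHLM}.

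We have not tried to make $L_0$ small, and we do not bound the weights. In contrast with \cite{DN}, the weights depend discontinuously on $f$, as is usual with bit extraction.

\appendix
\section{Appendix: Auxiliary results and proofs for Section \ref{sec:faber}}

\subsection{Proof of Proposition \ref{prop:Gamma}}\label{app:Gamma}

(i) The choice $g=2^{1-\alpha}x(1-x)$, $b=1$ gives $\Gamma\ge1/12$. Put $a_k=(p+1)^{-1/p}2^{-\alpha-1-\alpha k}$. Then
\begin{equation}\label{eq:ak}
\sum_{k\ge0}\big(2^{(\alpha-1)k}a_k\big)^{1/\alpha}=\Gamma_F^{1/\alpha}.
\end{equation}
Level $k$ of \eqref{eq:Faber} contributes $\sum_s\lambda_{k,s}(g)\int\varphi_{k,s}b^\top$ to $\int gb^\top$. This matrix has rank at most $2^k$. Its $S_1$-norm is at most $a_k$, because $\|\sum_s\varphi_{k,s}\|_p=(p+1)^{-1/p}$. So its $S_{1/\alpha}$-quasi-norm is at most $2^{(\alpha-1)k}a_k$, and \eqref{eq:ak} gives $\Gamma\le\Gamma_F$. For $\alpha\le3/2$ we have $\Gamma_F\le\frac12(2-2^{1/3})^{-3/2}<1$.

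(ii) Let $e_x=\mathbf 1_{[0,x]}-x\in L_2(\II)$, so that $\|e_x\|_2=w(x)$. Let $Gv=\int g'v$. Then $g(x)=Ge_x$, and
\[
\int gb^\top=G\int e_x\otimes b(x)\,dx,\qquad\Big\|\int e_x\otimes b(x)\,dx\Big\|_{S_1}\le\|w\|_p.
\]
The operator $G$ annihilates constants. It maps the normalized Haar function $2^{-k/2-1}\varphi_{k,s}'$ to $2^{k/2+1}\lambda_{k,s}(g)$. Since $q\le2$,
\[
\|G\|_{S_q}^q\le\sum_{k\ge0}2^k\big(2^{-\alpha-(\alpha-1/2)k}\big)^q=\frac{2^{-\alpha q}}{1-2^{-q/2}}.
\]
H\"older's inequality with $\alpha=1/q+1$ gives the stated bound. It is at most $\frac14(2-\sqrt2)^{1-\alpha}<\frac12$.

(iii) The kernel $\langle e_x,e_y\rangle=\min\{x,y\}-xy$ is the Green function of $-d^2/dx^2$. So for $\alpha=2$ the class $U_1(\RR^I)$ consists of the functions $g(x)=\int\langle e_x,e_y\rangle\phi(y)\,dy$ with $|\phi|\le1$. For these,
\[
\int gb^\top=\Big(\int\phi(y)\otimes e_y\,dy\Big)\Big(\int e_x\otimes b(x)\,dx\Big).
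\]
The two factors have $S_1$-norms at most $\|w\|_1=\pi/8$ and $\|w\|_p$. This gives the upper bound.

For the lower bound we may let $\phi$ and $b$ take values in $L_2(\II)$. Indeed, their finite-dimensional projections are admissible, and the singular values converge. Take $\phi(x)=e_x/w(x)$ and $b=\beta^2\phi$, where $\beta\ge0$ is bounded and $\|\beta\|_{2p'}\le1$. Define Hilbert--Schmidt operators by $A_\beta v=\int v(x)\beta(x)w(x)^{-1/2}e_x\,dx$. The product above is $A_1A_1^*A_\beta A_\beta^*$. Its nonzero eigenvalues are the squared singular values of $A_1^*A_\beta$. By Weyl's inequality,
\[
\Gamma^{1/2}\ge\|A_1^*A_\beta\|_{S_1}\ge\operatorname{tr}A_1^*A_\beta=\int\beta w .
\]
The supremum over $\beta$ is $\|w\|_{2p/(p+1)}$. \qed

\subsection{Auxiliary results}

Let $h=2^{-m}$ and $M=2^m-1$. For $g:\II\to\RR^I$ let $Rg$ be the $M\times I$ matrix with rows $h^{1/p}g(xh)$, $x\in[M]$. Matrices with $M$ rows are regarded as vector-valued sequences. Put
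\[
\Gamma^{(m)}=\big(\Gamma^{1/\alpha}+h^{1/\alpha}\big)^\alpha,
\]
so that $\Gamma^{(m)}\to\Gamma$ as $m\to\infty$. The next lemma provides the basis for the coarse levels.

\begin{lemma}\label{lem:basis}
Let $\kappa>1$. There are a number $0<\gamma_0\le\kappa\Gamma^{(m)}$, positive numbers $c_1,\dots,c_M$ with sum $1$, linear functionals $\xi_i$ on $\RR^M$ and vectors $\psi_i\in\RR^M$ such that
\begin{equation}\label{eq:expand}
y=\gamma_0\sum_{i=1}^Mc_i^{\alpha-1}\xi_i(y)\psi_i,\qquad y\in\RR^M,
\end{equation}
and such that the following hold for every $I$.
\begin{enumerate}
\item[\rm(a)] $\sum_i|\xi_i(Rg)|^2\le\kappa^2$ for all $g\in U_1(\RR^I)$.
\item[\rm(b)] If $p\le2$, then $\big|\sum_i\psi_iz_i^\top\big|_p\le\kappa\big(\sum_i|z_i|^2\big)^{1/2}$ for all $z_i\in\RR^I$.
\item[\rm(c)] If $p>2$, there is a positive weight $\omega$ on $[M]$ such that the $\psi_i$ are orthonormal in $\ell_2(\omega)$ and $\sum_ic_i\psi_i(x)^2\le\kappa^2\varrho(x)^2$ for all $x$. Here $\varrho=\omega^{1/(p-2)}$, and $\varrho=1$ if $p=\infty$.
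\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Discretization.}
Let $\cP$ be the closure of the set of matrices $(Rg)(Rg)^\top$ with $g\in U_1(\RR^I)$ and $I\in\NN$. It is compact, and it contains a positive definite matrix. It is convex, because $(\sqrt\lambda\,g,\sqrt{1-\lambda}\,\tilde g)$ is admissible whenever $g$ and $\tilde g$ are. We claim that
\begin{equation}\label{eq:disc}
\|G^\top H\|_{S_{1/\alpha}}\le\Gamma^{(m)}|H|_{p'}\qquad\text{whenever }GG^\top\in\cP.
\end{equation}
The left side depends on $G$ only through $GG^\top$, and it does so continuously. So assume $G=Rg$ and $|H|_{p'}=1$, adding zero columns if necessary. Let $b$ equal $h^{-1/p'}$ times the $x$th row of $H$ on the interval $J_x$ of length $h$ centred at $xh$, and let $b=0$ elsewhere. Then $\|b\|_{p'}=1$ and $G^\top H=\sum_xh\,g(xh)b(xh)^\top$. Also
\[
\Big|\int_{J_x}g-hg(xh)\Big|=\Big|\int_0^{h/2}\Delta_t^2g(xh-t)\,dt\Big|\le h^{\alpha+1}.
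\]
Thus $G^\top H-\int gb^\top$ has rank at most $M$ and $S_1$-norm at most $h^\alpha$. Its $S_{1/\alpha}$-quasi-norm is at most $M^{\alpha-1}h^\alpha\le h$. This proves \eqref{eq:disc}.

\emph{The extremal problem.}
Let $\cP'=\kappa^{-2}\cP+(1-\kappa^{-2})P_0\subset\cP$, where $P_0\in\cP$ is positive definite. We define an exponent $t$ and a second set $\cQ'$ in two cases.
\begin{itemize}
\item If $p\le2$, let $1/t=\alpha$. The set $\cQ=\{HH^\top:|H|_{p'}\le1\}$ is convex because $p'\ge2$. Form $\cQ'$ from $\cQ$ as $\cP'$ was formed from $\cP$.
\item If $p>2$, let $1/t=\alpha-1/2$ and $s=p/(p-2)\in[1,\infty)$. Let $\cQ'$ consist of the diagonal matrices whose entries satisfy $\omega(x)\ge\delta$ and $\sum_x\omega(x)^s\le1$, where $M\delta^s=1-\kappa^{-2}$.
\end{itemize}
Both $\cP'$ and $\cQ'$ are compact convex sets of positive definite matrices. Let $(P,Q)$ maximize the smooth function
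\[
\operatorname{tr}(Q^{1/2}PQ^{1/2})^{t/2}=\operatorname{tr}(P^{1/2}QP^{1/2})^{t/2}
\]
on $\cP'\times\cQ'$. Write $Q^{1/2}PQ^{1/2}=\sum\tau_i^2o_io_i^\top$ with $\tau_i>0$ and orthonormal $o_i$. The bases $u_i=\tau_i^{1/2}Q^{-1/2}o_i$ and $v_i=\tau_i^{-1/2}Q^{1/2}o_i$ are biorthogonal, and
\[
P=\sum\tau_iu_iu_i^\top,\qquad Q=\sum\tau_iv_iv_i^\top.
\]
The derivative of our function with respect to $P$ in a direction $E$ is $\frac t2\sum\tau_i^{t-1}v_i^\top Ev_i$. By symmetry, the derivative with respect to $Q$ is $\frac t2\sum\tau_i^{t-1}u_i^\top Eu_i$. Put $\gamma_0=(\sum\tau_i^t)^{1/t}$ and $c_i=(\tau_i/\gamma_0)^t$. Since $v_i^\top Pv_i=u_i^\top Qu_i=\tau_i$, maximality gives
\begin{equation}\label{eq:first}
\sum_i\frac{c_i}{\tau_i}\,v_i^\top\widetilde Pv_i\le1\quad(\widetilde P\in\cP'),\qquad
\sum_i\frac{c_i}{\tau_i}\,u_i^\top\widetilde Qu_i\le1\quad(\widetilde Q\in\cQ'),
\end{equation}
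with equality at $P$ and $Q$. Define $\xi_i(y)=(c_i/\tau_i)^{1/2}v_i^\top y$. The first inequality gives (a).

\emph{The case $p\le2$.}
Put $\psi_i=(c_i/\tau_i)^{1/2}u_i$. Then \eqref{eq:expand} follows from $y=\sum(v_i^\top y)u_i$ and $\tau_i=\gamma_0c_i^\alpha$. The second inequality in \eqref{eq:first} gives $\sum_i|H^\top\psi_i|^2\le\kappa^2|H|_{p'}^2$, and (b) follows by duality. The $\tau_i$ are the singular values of $P^{1/2}Q^{1/2}$, so $\gamma_0\le\Gamma^{(m)}$ by \eqref{eq:disc}.

\emph{The case $p>2$.}
Let $\omega$ be the diagonal of $Q$, and put $\psi_i=\tau_i^{-1/2}u_i$. These vectors are orthonormal in $\ell_2(\omega)$, and \eqref{eq:expand} follows from $\tau_i=\gamma_0c_i^{\alpha-1/2}$. Let $S(x)=\sum_ic_i\psi_i(x)^2$. By \eqref{eq:first}, $\omega$ maximizes the linear function $\sum_xS(x)\tilde\omega(x)$ on $\cQ'$, with maximum $1$. In particular $\sum_x\omega(x)^s=1$. Since $M\delta^s<1$, the Karush--Kuhn--Tucker conditions apply. They give $\lambda\ge0$ such that $S(x)\le\lambda\omega(x)^{s-1}$, with equality wherever $\omega(x)>\delta$. Hence
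\[
1=\sum_xS(x)\omega(x)\ge\lambda(1-M\delta^s)=\lambda\kappa^{-2}.
\]
As $\omega^{s-1}=\varrho^2$, this proves (c).

Finally, let $G$ have the columns $\tau_i\psi_i$, and let $H$ have the columns $\sqrt{c_i}\,\omega\psi_i$. Then $GG^\top=P$ and $G^\top H=\operatorname{diag}(\gamma_0c_i^\alpha)$. The rows of $H$ have norms $\omega\sqrt S\le\kappa\omega^{(s+1)/2}=\kappa\omega^{s/p'}$. So $|H|_{p'}\le\kappa$, and \eqref{eq:disc} gives $\gamma_0\le\kappa\Gamma^{(m)}$.
\end{proof}

For $g\in U_r$ let $I_mg$ be the part of \eqref{eq:Faber} in which all $k_j<m$. It is the piecewise multilinear interpolant of $g$ on the grid $2^{-m}\ZZ^r$.

\begin{lemma}\label{lem:terms}
Let $\gamma_1>\Gamma_0$. For every sufficiently large $m$ there are $C=C(\alpha,p,\gamma_1,m)$ and dictionaries $\cD_r\ni0$, $r\ge0$, each with at most $C^{r+1}$ elements bounded by $C^{r+1}$, that have the following property. For $g\in U_r$ and each integer $\nu\ge0$, some combination of $\nu$ elements of $\cD_r$ with coefficients in $[0,1]$ is within
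\[
C\gamma_1^r(1+\nu)^{1-\alpha}
\]
of $I_mg$ in $L_p(\II^r)$. For $\nu=M^r$ the error can be made zero.
\end{lemma}

\begin{proof}
The last assertion, and with it the case $r=0$, follows by including the products of nodal hat functions and their negatives. Let $r\ge1$ and $\Theta=(r+1)^M$. We shall find $\gamma_2<\gamma_1$ such that, for every real $n>0$, at most $\Theta^2n$ terms give an error of at most $\Theta\gamma_2^rn^{1-\alpha}$. The terms will come from a fixed set of at most $C^r$ elementary products, and these products and their coefficients will be bounded by $C^r$. The lemma then follows on taking $n=(\nu+1/2)/\Theta^2$, rescaling the dictionary, and adding signs and $0$.

\emph{The case $\Gamma_0=\Gamma_F$.}
With $a_k$ from \eqref{eq:ak}, put $c_\bk=\prod_j(2^{-k_j}a_{k_j}/\Gamma_F)^{1/\alpha}$. Then $\sum_\bk2^{|\bk|_1}c_\bk=1$. Level $\bk$ of \eqref{eq:Faber} has $L_p$-norm at most $\prod_ja_{k_j}=\Gamma_F^r2^{|\bk|_1}c_\bk^\alpha$. Keep the levels of $I_mg$ with $c_\bk\ge1/n$. They contain at most $n$ terms, and the other levels have total norm at most $\Gamma_F^rn^{1-\alpha}$.

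\emph{The case $\alpha+1/p\ge3/2$.}
Take $m$ large and $\kappa>1$ so that $\gamma_2:=\kappa^3\Gamma^{(m)}<\gamma_1$, and apply Lemma \ref{lem:basis}. Let $y=R^{\otimes r}g$. Multiplication by $h^{-r/p}$ followed by multilinear interpolation maps $y$ to $I_mg$, and it maps product vectors to elementary products. By Jensen's inequality it is a contraction from $\ell_p$ to $L_p$. So it suffices to approximate $y$ in $\ell_p$ by product vectors.

For $\bi\in[M]^r$ let $c_\bi$, $\xi_\bi$ and $\psi_\bi$ be the tensor products. We have
\begin{equation}\label{eq:tensor}
\sum_\bi|\xi_\bi(R^{\otimes r}g)|^2\le\kappa^{2r}.
\end{equation}
This follows by induction on $r$. The section $g(\cdot,x_r)$ and its normalized second differences in $x_r$ belong to $U_{r-1}$. Hence the function
\[
x_r\mapsto\kappa^{1-r}\big(\xi_{\bi'}(R^{\otimes(r-1)}g(\cdot,x_r))\big)_{\bi'\in[M]^{r-1}}
\]
belongs to $U_1(\RR^{M^{r-1}})$, and (a) applies to it.

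Split $[M]^r$ into its at most $\Theta$ types, that is, orbits under permutations of the coordinates. On a type $T$ the number $c_\bi=c_T$ is constant, and $|T|c_T\le1$. By \eqref{eq:expand} and \eqref{eq:tensor},
\[
y=(\kappa\gamma_0)^r\sum_Tc_T^{\alpha-1}z_T,\qquad z_T=\sum_{\bi\in T}\zeta_\bi\psi_\bi,\qquad\sum_{\bi\in T}\zeta_\bi^2\le1.
\]
Since $\kappa^2\gamma_0\le\gamma_2$, it remains to approximate each $z_T$ within $\kappa^r(nc_T)^{1-\alpha}$ by at most $\Theta n$ terms.

If $nc_T\ge1$, then $|T|\le n$, and we keep all of $z_T$. Let $nc_T<1$. If $p\le2$, we apply (b) in one variable after another and get $|z_T|_p\le\kappa^r$. So we may drop $z_T$.

If $p>2$, we use a greedy algorithm (cf.\ \cite{Te}). Extend $\omega$ and $\varrho$ to $[M]^r$ as products, and let $\|\cdot\|_\omega$ be the norm of $\ell_2(\omega)$. The span of the $\psi_\bi$, $\bi\in T$, has the reproducing kernel $K_\bx=\sum_{\bi\in T}\psi_\bi(\bx)\psi_\bi$. By (c),
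\[
\|K_\bx\|_\omega^2=\sum_{\bi\in T}\psi_\bi(\bx)^2\le\kappa^{2r}\varrho(\bx)^2/c_T.
\]
Start with $z=z_T$, so that $\|z\|_\omega\le1$. As long as $|z(\bx)|>n^{-1/2}\|K_\bx\|_\omega$ for some $\bx$, subtract from $z$ its orthogonal projection onto $K_\bx$. Each step lowers $\|z\|_\omega^2$ by more than $1/n$, so there are at most $n$ steps. The final residual satisfies $\|z\|_\omega\le1$ and $|z/\varrho|_\infty\le\kappa^r(nc_T)^{-1/2}$. Therefore
\begin{equation}\label{eq:greedy}
|z|_p\le|z/\varrho|_\infty^{1-2/p}\,\|z\|_\omega^{2/p}\le\kappa^r(nc_T)^{1/p-1/2}\le\kappa^r(nc_T)^{1-\alpha},
\end{equation}
because $nc_T<1$ and $\alpha+1/p\ge3/2$.

The coefficient of $K_\bx$ in each step is at most $1/\|K_\bx\|_\omega\le C^r$ in modulus, since a nonzero $\psi_\bi(\bx)$ is a product of $r$ numbers from a fixed finite set. Moreover, $K_\bx$ is one of the coefficients of the polynomial
\[
(t_1,\dots,t_M)\longmapsto\bigotimes_{j=1}^r\Big(\sum_{i=1}^Mt_i\,\psi_i(x_j)\,\psi_i\Big).
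\]
Lagrange interpolation on $\{0,1/r,\dots,1\}^M$ expresses it as a combination of $\Theta$ values of this polynomial, with coefficients of modulus at most $(4\mathrm e)^{rM}$. These values are product vectors bounded by $C^r$. As $\bx$ varies there are at most $M^r\Theta$ of them. Together with the $\psi_\bi$ they form the required set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:code}}\label{app:code}

Choose $\gamma>\gamma_1>\Gamma_0$ and $\eta>0$ with
\begin{equation}\label{eq:slack}
\gamma^q(1+\eta)^{q+2}<1/B.
\end{equation}
Then choose $m$ so large that Lemma \ref{lem:terms} holds and $\max\{2,\gamma^{-1}\}\sum_{k\ge m}2^{-k/4}\le\eta$. Finally, choose $\mu\in(\alpha-1,2)$ with $\gamma_1(2M)^{\mu-\alpha+1}<\gamma$, and $\theta<1$ with $\theta\mu>\alpha-1$.

\emph{Coding one coefficient function.}
Let $r\ge0$ and $t>0$. We claim that there are an integer $n\ge0$ and numbers $a_1,\dots,a_n\in(0,1]$ with
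\begin{equation}\label{eq:n}
n\le Ct,\qquad n\le C^{r+1}\log(2+t),\qquad n=0\ \text{ if }t<1,
\end{equation}
such that for every $g\in U_r$ there are $v_i\in\cD_r$ with
\begin{equation}\label{eq:one}
\Big\|I_mg-\sum_{i=1}^na_iv_i\Big\|_p\le C\gamma^r(1+t)^{-\mu}.
\end{equation}
Apply Lemma \ref{lem:terms} with $\nu=\min\{\lfloor t/(r+1)\rfloor,M^r\}$. If $\nu=M^r$, there is no error. Otherwise $1+t\le2(r+1)(1+\nu)\le2(2M)^r$. By the choice of $\mu$, the error is then at most
\[
C(r+1)\gamma_1^r(1+t)^{1-\alpha}\le C\gamma^r(1+t)^{-\mu}.
\]
Round the $\nu$ coefficients to $\ell=\lceil C(r+1)+2\log(1+t)\rceil$ binary digits. This adds at most $\gamma^r(1+t)^{-2}$ to the error. Treat each digit as one term, using $0\in\cD_r$ for a zero digit. Then $n=\nu\ell$, and the $a_i$ are fixed powers of $1/2$. The bounds \eqref{eq:n} follow from $\nu(r+1)\le t$, $\nu\le M^r$ and $\log(1+t)\le r\log M+2t/M^r$. This proves the claim.

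\emph{Distributing the terms.}
Group \eqref{eq:Faber} according to the coordinates whose level is at least $m$. This gives
\[
f=\sum_{\text{blocks }\bk}2^{-\alpha|\bk|_1}\sum_{\bs\in Z(\bk)}\varphi_{\bk,\bs}(\bx_u)\,(I_mg_{\bk,\bs})(\bx_{[d]\setminus u}),
\qquad g_{\bk,\bs}:=2^{\alpha|\bk|_1}\lambda_{\bk,\bs}(f)\in U_{d-|u|},
\]
where $\lambda_{\bk,\bs}$ acts in the variables $\bx_u$. For a block put $k^*=|\bk|_\infty$ and $k'=|\bk|_1-k^*$. Both are zero if $u=\varnothing$. With a constant $C_0$ to be fixed, let
\[
X=C_0\,d^{2q}\big(\gamma(1+\eta)\big)^{qd}\eps^{-q},\qquad y_\bk=2^{k^*+3k'/2}/X .
\]
Replace each $I_mg_{\bk,\bs}$ by its approximation \eqref{eq:one} with $t=y_\bk^{-\theta}$. Let $n_\bk$ be the number of terms used, and let $\cK$ be the set of blocks with $n_\bk\ge1$. The result is a function $F$ of the form \eqref{eq:F}.

\emph{The error.}
The cells of a block have disjoint interiors, and $|\partial_j\varphi_{\bk,\bs}|\le2^{k^*+1}$. In the other variables we use $\|v'\|_p\le C\|v\|_p$ for $v\in V$. So the block $\bk$ contributes to $\|f-F\|_{\Wp}$ at most
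\[
Cd\,2^{k^*-\alpha|\bk|_1}\gamma^{d-|u|}\min\{1,y_\bk^{\theta\mu}\}
\le Cd\,X^{1-\alpha}\,\gamma^{d-|u|}2^{-k'/2}\ y_\bk^{1-\alpha}\min\{1,y_\bk^{\theta\mu}\}.
\]
Here we used $\alpha-\frac32(\alpha-1)\ge\frac12$. To sum over the nonempty blocks, fix the position of a largest entry, in one of $d$ ways, and fix the other entries. Then $y_\bk$ runs through a geometric sequence with ratio $2$. Since $\theta\mu>\alpha-1>0$, the sum of $y_\bk^{1-\alpha}\min\{1,y_\bk^{\theta\mu}\}$ over $k^*$ is at most $C$. Each of the other $d-1$ coordinates contributes the factor
\[
\gamma+\sum_{k\ge m}2^{-k/2}\le\gamma(1+\eta).
\]
The empty block contributes at most $Cd\,\gamma^dX^{1-\alpha}$. For large $C_0$ we conclude that
\[
\|f-F\|_{\Wp}\le Cd^2\big(\gamma(1+\eta)\big)^dX^{1-\alpha}\le\eps/2.
\]

\emph{The number of terms.}
If $\bk\in\cK$, then $y_\bk\le1$ by \eqref{eq:n}. So $2^{|\bk|_1}\le X$, and $X\le CN$ by \eqref{eq:slack}. Also $t\le X^\theta$, which gives the bound for $n_\bk$ in \eqref{eq:count}. Finally,
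\[
T_\bk\le C2^{k^*+k'}y_\bk^{-\theta}=CX\,y_\bk^{1-\theta}\,2^{-k'/2}.
\]
We sum as before, now only over $y_\bk\le1$, and obtain
\[
\sum_{\bk\in\cK}2^{|u|}\sqrt{T_\bk}\le Cd\Big(1+2\sum_{k\ge m}2^{-k/4}\Big)^{d-1}\sqrt X\le Cd(1+\eta)^d\sqrt X .
\]
The strict inequality \eqref{eq:slack} absorbs the powers of $d$, so this is at most $Cd^{-2}\sqrt N$. \qed

\end{document}
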